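# The spike cost of an exact mapping from generic transformers to spiking neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks can be mapped exactly to spiking neural networks (SNNs) with at most one spike per neuron. Here we determine what an exact mapping costs for transformers with real-valued inputs. Fix an architecture with $L$ blocks, $H$ softmax heads per block, embedding dimension $d$ with $LH\le d(d-1)/2$, and feedforward width at least $d$. For almost all weights, the least number of spikes needed for full attention over $n$ tokens is $LHn^2+O(n)$. The minimum is taken over SNNs of any size and wiring whose neurons are linear between events, with any analytic single-spike code for the inputs. Ordinary leaky integrate-and-fire neurons with static synapses, each firing once, come within an absolute constant factor of this minimum for large $n$. For arbitrary differentiable neuron models that fire once or have bounded state dimension, we prove a quadratic lower bound on synaptic events. The lower bounds use no complexity assumption. All results concern exact computation without noise.

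## 1 Introduction

A spiking network spends energy when it emits a spike and when it delivers that spike to a synapse. Time-to-first-spike coding keeps both counts low by representing a real number with a single firing time [3]. Stanojevic et al. [1] showed that this code loses nothing for ReLU networks: each unit can be replaced exactly by a non-leaky integrate-and-fire neuron that fires at most once. They proposed extending the mapping to other architectures and neuron types, and reducing the number of spikes. Training has since lowered the count to about 0.3 spikes per neuron [2].

The architecture of most interest today is the transformer. Existing conversions adapt the neuron to each nonlinearity [4], use membrane potentials as weights and apply the softmax directly to potentials [5], start from a quantized model [6], or assemble floating-point circuits from spiking gates [7]. They leave open whether ordinary neurons with static synapses can compute attention exactly. They also do not tell us how few spikes would suffice.

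The obstacle to a lower bound is that an SNN need not imitate the transformer's internal steps. At fixed embedding dimension there are only $O(n)$ inputs and outputs. One neuron can combine arbitrarily many spikes, and a large network can keep most of its neurons silent. Nothing obviously forces a spike for each pair of tokens.

Known lower bounds for conventional computers do not remove this obstacle. For small embedding dimension they assume the strong exponential time hypothesis [8–10]. The unconditional bounds that we know use an embedding dimension that grows with $n$ ([10], see also [11]), or require the score matrix itself as an output [12].

In this paper we show that, for generic weights and up to $O(n)$ spikes, one spike per attended pair, head and block is necessary and sufficient when the neurons are linear between events. With the usual codes, every difference of attention scores within a row must even be an affine function of the spike times. We also construct an exact mapping to leaky integrate-and-fire (LIF) neurons, and we bound the number of synaptic events for nonlinear neurons.

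## 2 Results

We first state the results and then sketch the arguments. Complete proofs are in Methods.

### 2.1 Main Theoretical Results

**Definition: Transformer.** *The input consists of tokens $x_1,\dots,x_n\in\mathbb R^d$, and $D=nd$. Token $i$ attends to a set $M_i$ of tokens that contains $i$. The number of attended pairs is $P=\sum_i(|M_i|-1)$. Let $N(x)=x/\sqrt{1+|x|^2}$ and $\sigma(a)=ae^a/(1+e^a)$. Each of $L$ blocks has its own weights and applies the two updates*

$$
x_i\leftarrow x_i+c+\sum_{h=1}^H\frac{\sum_{j\in M_i}e^{s^h_{ij}}\,W_O^hW_V^hN(x_j)}{\sum_{j\in M_i}e^{s^h_{ij}}},\qquad s^h_{ij}=W_Q^hN(x_i)\cdot W_K^hN(x_j),
$$

$$
x_i\leftarrow x_i+c'+\sum_{k=1}^F m_k\,\sigma\big(w_k\cdot N(x_i)+b_k\big).
$$

*The head dimension is any positive integer. The resulting map is $f:\mathbb R^D\to\mathbb R^D$.*

This is a pre-normalized transformer with RMS normalization and SiLU units, up to a rescaling of variables. Full attention has $P=n(n-1)$, and causal attention has half as many pairs. We count biases among the weights.

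**Definition: Linear SNN.** *A linear SNN has finitely many neurons, each with a finite-dimensional state. Events occur at preset times and at fixed delays, possibly zero, after spikes. Between events the state obeys an affine differential equation with constant coefficients. At an event the state may undergo an affine jump, and the coefficients and the threshold may switch. These changes may depend on the order of earlier events, but not otherwise on their times. A neuron fires when its potential, which is one of its state variables, reaches threshold. Recurrent wiring and repeated firing are allowed, provided that every run has finitely many events.*

The class contains the neuron of [1], LIF neurons with reset and refractoriness, linear adaptive and multi-compartment neurons, and piecewise constant conductances.

Let $t_1,\dots,t_D$ be the input spike times, and list the $S$ other spikes after them in causal order. Only these $S$ spikes are counted. Solving the dynamics shows that each of their times $t_v$ is an isolated root, in the last variable, of a real equation

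$$
\Phi_v(t_1,\dots,t_v)=\sum_k p_k(t)\,e^{\ell_k(t)}=0. \tag{1}
$$

Here the $p_k$ are polynomials and the $\ell_k$ are linear forms, with complex coefficients. We call such a sum an *exponential polynomial*. A spike triggered directly by an event has the equation $e^{t_v}=Ce^{t_j}$ or $e^{t_v}=C$. A spike is *resonant* if some $p_k$ in its equation is not constant.

**Definition: Codes.** *Input coordinate $a$ is supplied by one spike, with $x_a=\varphi_a(t_a)$. Output coordinate $b$ is $\chi_b(R_b)$, where the readout $R_b$ is a real exponential polynomial in the spike times, determined by the order of events. The functions $\varphi_a,\chi_b$ are real-analytic on open intervals and have nonzero derivatives. The code is standard if each $\varphi_a$ is affine in $t$ or in a real exponential $e^{\omega t}$, and each $\chi_b$ is the identity.*

A readout can be a spike time or a final membrane potential. The linear code of [1] is standard. So is the *logarithmic code* $t=T+\log(C-x)$, in which larger values again fire earlier.

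**Theorem 1: Spike cost of a transformer.** *Assume $F\ge d$ and $1\le LH\le d(d-1)/2$. For Lebesgue-almost all weights, the following holds for every $n$, every choice of the sets $M_i$, and every compact box $X\subset\mathbb R^D$ with nonempty interior.*

*(a) Every linear SNN that computes $f$ exactly on $X$ fires at least $LHP-4nd$ spikes on almost every input.*

*(b) If its code is standard, it fires at least*
$$r=L(HP+nd)$$
*resonant spikes on almost every input. Moreover, outside a null set, $X$ splits into countably many pieces on which every difference $s^h_{ij}-s^h_{ii}$ with $j\in M_i$, in every block, is a fixed affine function of the spike times.*

*(c) Some linear SNN with a standard code computes $f$ exactly on $X$ with $LHP+O(n)$ spikes. The implied constant depends only on the architecture.*

The network in (c) uses switched conductances. These can be avoided. Measure time in units of the membrane time constant $\tau_m$, and consider the current-based LIF neuron

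$$
\frac{dV}{dt}=-V+\alpha+\sum_j J_j\,e^{-\lambda(t-t_j)}\,\mathbf 1_{t>t_j},\qquad V(0)=0. \tag{2}
$$

Here $\alpha$ is a constant current and $\lambda=\tau_m/\tau_s>0$, where $\tau_s$ is the neuron's synaptic time constant. The neuron fires when $V$ first reaches $1$ and then stays silent. Its spike can be resonant only if $\lambda=1$.

**Theorem 2: Exact mapping to LIF neurons.** *Consider a program without branching on a compact input set. Its operations are affine combinations, products, exponentials, ReLUs, and reciprocals and square roots of positive quantities. Then a feedforward network of neurons (2) with $\lambda\in\{1,2\}$ computes the program exactly in the logarithmic code. Every neuron fires once. The network has $O(1)$ neurons per operation and $O(1)$ synapses per operand.*

*In particular, every transformer above has such a mapping with at most $C_0LHn^2$ spikes for $n\ge n_0$. The constant $C_0$ is absolute, and $n_0$ depends only on the architecture. If other values of $\lambda$ are allowed, the same bound holds with exactly $r$ neurons having $\lambda=1$.*

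Thus the number $r$ in Theorem 1(b) is the exact minimum. The next result removes the assumption of linear dynamics. Let $E$ be the number of synaptic events, that is, of spike arrivals.

**Theorem 3: Arbitrary neuron models.** *Take the architecture and weights of Theorem 1. For almost every $x$, the following holds for every network with fixed delays that computes $f$ exactly near $x$. Suppose that each input is encoded in one spike time, and each output is decoded from one spike time, by differentiable functions. Suppose also that each neuron has the same sequence of arrivals and spikes for all inputs near $x$.*

*(a) If each neuron fires at most once, at a time that depends differentiably on its earlier arrival times, then $E\ge LHP-2nd$.*

*(b) Suppose instead that each neuron has $k$ state variables. Assume that its next spike time and its next post-event state depend differentiably on the time and state of its previous event and, for an arrival, on the arrival time. Then $(k+1)^2(E+S)\ge LHP-2nd$.*

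**Corollary: Conventional computation.** *With the architecture and weights of Theorem 1, every circuit with real constants and gates $+,-,\times,\div,\exp,\log$ that computes $f$ exactly on a nonempty open set has at least $r$ exponential and logarithm gates in total.*

**Remarks.** (i) The lower bounds assume only that the final output is correct. They do not limit the number of neurons or the size of their parameters. (ii) They hold on almost every input, and hence on average for every input distribution with a density. (iii) For a fixed architecture, direct evaluation in Theorem 2 uses $O(P+n)$ synaptic events. The quadratic order in Theorem 3 is therefore optimal for full and causal attention. (iv) Theorem 2 also covers layer normalization, max pooling, gated units and the tanh form of GELU.

### 2.2 Proof Sketch

**Phase 1: Construction.** Once its inputs have arrived, a LIF neuron depends on them through $e^{t_j}$ and a second function of $t_j$. A delayed copy of each spike lets us weight these two terms separately. The threshold condition then yields sums, squares, quotients and, for $\lambda=1$, exponentials. Three clock spikes create an inhibitory potential that prevents premature firing and afterwards vanishes exactly. This replaces the temporarily raised threshold of [1].

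**Phase 2: Lower bound.** Regard the spike times as analytic functions of the input. The argument behind Ax's theorem [13] lets us perturb the exponential function formally at chosen arguments while preserving every algebraic identity.

Suppose a score difference were not an affine combination of spike times. We could then perturb its exponential without changing any threshold equation. The output of the SNN would stay fixed, while the output of the transformer would change. Hence the spike times span all score differences. For generic weights, $LHP$ of these differences are linearly independent.

## 3 Discussion

For generic transformers of the stated shape, the quadratic cost of exact softmax attention survives conversion to spikes. Additional silent neurons, recurrence and heterogeneous time constants do not reduce its leading term in a linear SNN. By contrast, Theorem 2 maps any architecture with $O(n)$ of the listed operations to $O(n)$ spikes. Linear attention with a fixed feature map built from these operations is an example.

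Several ingredients come from earlier work. The variable $e^t$ was used by Mostafa [14], and the two ratios of time constants in Theorem 2 are those solved in closed form by Göltz et al. [15]. Lemma 4 is the central step in Ax's proof [13]. Related uses of derivations appear in [16], Ax's theorem gives non-definability results in [17], and it is applied to interpolation by attention in [18]. Theorem 3 uses the classical transcendence-degree method [19]. Saha et al. [10] also differentiate a transformer to expose its heads.

The results have three limitations.

(i) The lower bounds require exact values on a continuum of inputs. They do not cover finite vocabularies or a fixed error tolerance. Approximate attention can be subquadratic when the entries are small [9].

(ii) The constructions need bounds on intermediate values and precisely set, possibly large, weights. We prove no robustness to jitter or device mismatch and report no simulations.

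(iii) Within the plain LIF model (2), the total spike count is determined only up to an absolute constant factor.

The trade-off between spike count and timing precision is a natural next question.

## 4 Methods

### 4.1 Conversion to LIF neurons: proof of Theorem 2

Let $X$ be the compact input set. Choose the input code so that all input times are at least $1$, and write $z_j=e^{t_j}$. Before the neuron fires, Eq. (2) gives

$$
V(t)=\alpha(1-e^{-t})+\sum_jJ_j\,\epsilon_\lambda(t-t_j).
$$

The kernel vanishes for $s\le0$. For $s>0$ it is $\epsilon_\lambda(s)=(e^{-s}-e^{-\lambda s})/(\lambda-1)$ if $\lambda\ne1$, and $\epsilon_1(s)=se^{-s}$.

We use two auxiliary neurons, both with $\lambda=2$:

- A *clock* has no synapses and $\alpha=1/(1-e^{-c})$. It fires at the prescribed time $c>0$.
- A *relay* has $\alpha=0$ and one synapse of weight $1/\epsilon_2(1/2)$. Since $\epsilon_2$ increases on $[0,\log2]$, it fires exactly $1/2$ after its input.

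**Lemma 1.** *Let finitely many spike times $t_j\ge1$ be continuous on $X$, and let $c=1+\max_{j,x}t_j$. Let $\alpha\in\{1,2\}$. Let $A$ be affine in the $z_j$. Let $B$ be affine in the $z_j^\lambda$ if $\lambda\ne1$, and constant if $\lambda=1$. With one relay per input and three clocks, we can arrange that $V(t)-1=G(t)$ for $t\ge c$, where*

$$
G(t)=\begin{cases}\alpha-1+Ae^{-t}+Be^{-\lambda t},&\lambda\ne1,\\ \alpha-1+(A+Bt)e^{-t},&\lambda=1.\end{cases}
$$

*If $G(c)<0$ on $X$, we can also arrange that $V<1$ on $[0,c]$.*

*Proof.* Let $\mathcal E$ be the span of $e^{-t}$ and $e^{-\lambda t}$, or of $e^{-t}$ and $te^{-t}$ if $\lambda=1$. A nonzero element of $\mathcal E$ has at most one real zero. The formulas for two different translates of $\epsilon_\lambda$ vanish at different points, so they form a basis of $\mathcal E$.

Spike $j$ and its relay can therefore contribute $az_je^{-t}+a'z_j^\lambda e^{-\lambda t}$ with any constants $a,a'$ if $\lambda\ne1$. They can contribute $az_je^{-t}$ if $\lambda=1$. Clocks at times $1/2$ and $1$ contribute any fixed element of $\mathcal E$. Together these give $G$.

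Next choose $a_1,a_2$ so that

$$
g(t)=\epsilon_\lambda(t-\tfrac12)+a_1\epsilon_\lambda(t-1)+a_2\epsilon_\lambda(t-c)
$$

vanishes for $t\ge c$. The function $g$ is positive on $(1/2,1]$. On $[1,c]$ it is a nonzero element of $\mathcal E$ that vanishes at $c$. Hence it is positive on all of $(1/2,c)$.

For $t\le1/2$ we have $V\le2(1-e^{-1/2})<1$, and $V(c)<1$ by assumption. The set of $(t,x)\in[0,c]\times X$ at which the formula for $V$ is at least $1$ is thus a compact subset of $(1/2,c)\times X$. On it, $g$ is bounded below by a positive constant. Subtracting a sufficiently large multiple of $g$ through the clock synapses gives the claim. ∎

Call a function on $X$ *available* if it is an affine combination of the $z_j$ constructed so far. Lemma 1 provides the following gates. In each row, $\kappa$ is a constant large enough that the zero of $G$ lies after $c$ for all inputs. In each row $G$ is negative before this zero.

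| Gate | $\alpha$ | $\lambda$ | $G(t)$ | Output $z=e^t$ |
|---|---|---|---|---|
| Affine, $A>0$ | 2 | 2 | $1-\kappa Ae^{-t}$ | $\kappa A$ |
| Quotient, $A,B>0$ | 1 | 2 | $Ae^{-t}-\kappa Be^{-2t}$ | $\kappa B/A$ |
| Root, $B>0$ | 2 | 2 | $1-\kappa^2Be^{-2t}$ | $\kappa\sqrt B$ |
| Exponential | 1 | 1 | $(t-\log\kappa-A)e^{-t}$ | $\kappa e^A$ |
| Power, $A>0$ | 1 | $>1$ | $Ae^{-t}-\kappa^{\lambda-1}e^{-\lambda t}$ | $\kappa A^{-1/(\lambda-1)}$ |

We now implement the operations of the program.

(i) *Affine combinations, reciprocals and exponentials.* These are in the table. Any available $y$ can be given its own spike by the affine gate with $A=C-y$ and $C>\max y$. This is the logarithmic code.

(ii) *Products.* After adding constants we may assume that the factors $y,y'$ are positive. Produce spikes with $z$ proportional to $y$, $y'$ and $y+y'$. Then $B=yy'=\frac12[(y+y')^2-y^2-y'^2]$ is affine in their squares. Apply the quotient gate with $A=1$.

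(iii) *Square roots.* For $y>0$, produce spikes with $z$ proportional to $y$ and $y+1$. Apply the root gate to $B=y=\frac12[(y+1)^2-y^2-1]$.

(iv) *ReLUs.* By rescaling, it suffices to compute $[y-1]_+$ for an available $y>0$. Take the affine gate for $y$ with $\log\kappa>c$, and add a clock at time $\log\kappa$ with weight $1$. With $\zeta=e^t/\kappa$ and $t\ge c$,

$$
\zeta\,(V-1)=\begin{cases}\zeta-y,&\zeta\le1,\\ \zeta+1-1/\zeta-y,&\zeta\ge1.\end{cases}
$$

The right side is continuous and strictly increasing in $\zeta$. For $y\le1$ the neuron fires at $\zeta=y$. For $y>1$ it fires where $y=\zeta+1-1/\zeta$. In both cases the firing value satisfies

$$[y-1]_+=(y-\zeta)(1+\zeta),$$

and this product is computed by (ii).

All spike times are continuous on $X$, so the construction can be iterated. Give each intermediate result its own spike, and let all targets of a spike share one relay. This gives the stated numbers of neurons and synapses. The power gate has not been used.

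For a transformer, divide the numerator and denominator of each attention row by $e^{s_{ii}}$. A head then needs $P$ exponentials. For fixed $k$, the product of an $n\times k$ matrix and a $k\times n$ matrix has a bilinear algorithm with $n^2+o(n^2)$ multiplications [20]. The same holds for the product of an $n\times n$ matrix and an $n\times k$ matrix, because bilinear complexity is invariant under permuting the three dimensions [19]. Apply these algorithms to the scores and to the weighted sums of values. Each head then takes $O(n^2)$ operations, with an absolute constant for large $n$. The rest of the transformer takes $O(n)$ operations.

Finally, the power gate and reciprocals give every real power of a positive quantity without using $\lambda=1$. Each $e^{w_k\cdot N(x_i)}$ is a product of powers of the exponentials of the $d$ coordinates of $N(x_i)$. Computing it this way adds $O(n)$ neurons and leaves exactly $L(HP+nd)$ exponential gates. ∎

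### 4.2 One spike per pair: proof of Theorem 1(c)

Give a neuron compartments whose leak is increased by incoming spikes:

$$
\frac{dI}{dt}=-\big(\mathbf 1_{t>t_j}+\mathbf 1_{t>t_{j'}}\big)I,\qquad I(0)=1.
$$

At a preset time $c$ after all arrivals, $I(c)=z_jz_{j'}e^{-2c}$. A compartment with one synapse holds $z_je^{-c}$. Thus any quadratic polynomial $y$ in the $z_j$ is an affine function of the state at time $c$.

Choose $C$ with $C+y>1$ on $X$. Keep the potential at $0$ until time $c$, with threshold $1$. Then use one of two rules:

- Set $V=1-C-y$ and let $dV/dt=1$. The spike has $z=e^{c+C}e^y$.
- Set $V=2-C-y$ and let $dV/dt=2-V$. The spike has $z=e^c(C+y)$.

Both neurons are allowed in a linear SNN. The first kind produces $e^{s_{ij}-s_{ii}}$ from the query and key spikes, with one spike per attended pair. The second kind produces each denominator and each coordinate of each numerator with one spike. The remaining $O(n)$ operations are implemented as in Section 4.1. ∎

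### 4.3 Generic weights

We use two kinds of *exponents*. The attention exponents are the $LHP$ differences $s^h_{ij}-s^h_{ii}$ with $j\in M_i\setminus\{i\}$. The feedforward exponents are the $LnF$ arguments of $\sigma$. List all of them as $u_1,\dots,u_m$ in order of computation.

The transformer is built from $x$ and the $e^{u_q}$ by field operations and square roots. Let $f(x;\theta)$ be the result of replacing each $e^{u_q}$ by $e^{u_q+\theta_q}$ during this computation. Write $\nabla f$ for the Jacobian in $x$. Derivatives in $\theta$ are always taken at $\theta=0$.

**Lemma 2.** *Under the architectural assumptions of Theorem 1, almost all weights have the following properties.*

- **(G1)** *The exponents span a space of dimension $r$ modulo affine functions of $x$. The attention exponents are linearly independent modulo affine functions and feedforward exponents.*
- **(G2)** *The vector-valued functions $\partial_{\theta_q}f$, $1\le q\le m$, are linearly independent over $\mathbb C$.*
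- **(G3)** *The matrices $\partial_{\theta_q}\nabla f(x)$, with $q$ ranging over attention exponents, are linearly independent for almost every $x$.*

*Proof.* All functions involved are real-valued and real-analytic in $x$, $\theta$ and the weights, on the whole space. The exponents are bounded in $x$, because $N$ is bounded. A linear combination of them that is affine is therefore constant. The feedforward exponents span at most $Lnd$ dimensions modulo constants. So (G1) follows once we find $r$ exponents that are independent modulo constants.

Each property now follows from the nonvanishing of a determinant of finitely many function values. This determinant is analytic in the weights. It suffices to give one choice of weights for each property. The exceptional null sets can then be combined over all $n$ and all sets $M_i$.

Assign to each of the $LH$ heads its own pair of coordinates $(\mu,\nu)$ with $\mu<\nu\le d$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

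(i) *An auxiliary fact.* The constant $1$ and the coordinates of $N(x+l\mathbf e_1)$, $l=0,\dots,L-1$, are linearly independent on $\mathbb R^d$.

Suppose that $\sum_l v_l\cdot N(x+l\mathbf e_1)$ is constant, with $v_l\in\mathbb R^d$. Put $x=x'+s\mathbf e_1$ with $x'\perp\mathbf e_1$, and $\rho=\sqrt{1+|x'|^2}$. Term $l$ equals

$$
\frac{v_l\cdot x'+v_{l,1}(s+l)}{\sqrt{\rho^2+(s+l)^2}}.
$$

The identity extends holomorphically to the strip $|\operatorname{Im}s|<\rho$. As $s\to-l+\mathrm i\rho$, all other terms stay bounded. Hence $v_l\cdot x'+\mathrm i\rho\,v_{l,1}=0$ for all $x'$, which gives $v_l=0$.

(ii) *Weights for (G1).* Set all $W_O^h$, $m_k$ and $c$ to zero, and set $c'=\mathbf e_1$. Both updates of block $l+1$ then see $y_i^l=N(x_i+l\mathbf e_1)$. Give each head the scores $s_{ij}=y^l_{i,\mu}y^l_{j,\nu}$. Give the first $d$ feedforward units the arguments $y^l_{i,1},\dots,y^l_{i,d}$.

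Consider a constant linear combination of these $r$ exponents. Fix $i\ne j$, and take a finite difference in $x_i$ and another in $x_j$. Only terms $y^l_{i,\mu}y^l_{j,\nu}$ and $y^l_{i,\nu}y^l_{j,\mu}$ contribute. These are distinct products, and by (i) their double differences are linearly independent. So all attention coefficients vanish. The remaining coefficients vanish by (i).

(iii) *Weights for (G2) and (G3).* Set $W_Q^h$, $W_K^h$ and all biases to zero. Take $W_O^hW_V^h=\gamma\,\mathbf e_\mu\mathbf e_\nu^{\mathsf T}$. For the feedforward units take $m_k=\gamma\,\mathbf e_d$ and $w_k=\omega\,\mathbf e_1$, with $LF$ distinct positive numbers $\omega$. Then

$$f(x;\theta)=x+\gamma f_1(x;\theta)+O(\gamma^2),$$

where $\gamma f_1$ is the sum of all increments evaluated at the original input. Independence for $f_1$ implies independence for $f$ at small $\gamma\ne0$.

Write $y_i=N(x_i)$. The derivative of $f_1$ for the pair $(i,j)$ in head $(\mu,\nu)$ is supported on coordinate $\mu<d$ of token $i$. There it equals

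$$
\frac1{|M_i|}\Big(y_{j,\nu}-\frac1{|M_i|}\sum_{k\in M_i}y_{k,\nu}\Big).
$$

For fixed $i$ and $\mu$, these are independent linear forms in $y$. Indeed, in a linear relation the coefficient of $y_{i,\nu}$ forces the coefficients with that $\nu$ to sum to zero. The coefficient of each $y_{j,\nu}$ then forces them to vanish individually. Since $N$ has an invertible Jacobian, the gradients in $x$ are independent too. This proves (G3).

The derivative for a feedforward unit is supported on coordinate $d$ of its token. It equals $\psi(\omega y_{i,1})$, where $\psi(a)=a/(4\cosh^2(a/2))$. A relation among the functions $\psi(\omega y)$ on an interval extends to all real $y$. They decay at distinct exponential rates as $y\to\infty$, so the relation is trivial. The attention derivatives occupy other coordinates, and (G2) follows. ∎

### 4.4 Spike times as analytic functions

**Lemma 3.** *Suppose a linear SNN computes $f$ on $X$. There are countably many real-analytic maps $x\mapsto(t_1,\dots,t_{D+S})$, each defined on a ball $U$ and each with its own $S$, with the following properties.*

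- *For almost every $x\in X$, one of these maps gives the actual spike times at $x$.*
- *That map satisfies $x_a=\varphi_a(t_a)$ and $f_b=\chi_b(R_b(t))$ throughout $U$.*
- *For $v>D$ it satisfies, throughout $U$, an exponential-polynomial equation $\Psi_v(t_1,\dots,t_v)=0$ with $\partial_v\Psi_v\ne0$. The polynomial factors of $\Psi_v$ are constant if spike $v$ is not resonant.*

*Proof.* The equations (1) and the readouts are determined by the finite sequence of events, so only countably many systems occur. For a given input, differentiate $\Phi_v$ in its last variable until the root is simple, and call the result $\Psi_v$. Differentiation keeps constant polynomial factors constant. There are still countably many systems.

Fix one system. Consider all $(x,t)$ that satisfy the input code and the equations $\Psi_v=0$, with $\partial_v\Psi_v\ne0$ and with $R_b(t)$ in the domain of $\chi_b$. The system is triangular. By the analytic implicit function theorem and second countability, this set is a countable union of graphs of analytic maps on balls.

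On each graph the output equations hold either identically or only over a null set of inputs. Discard the graphs of the second kind together with those null sets. ∎

### 4.5 Deforming the exponential

Fix a ball $U\subset\mathbb R^D$. Let $\mathcal A$ be the ring of complex-valued real-analytic functions on $U$, and let $\mathcal K$ be its field of fractions.

A *deformation* is a pair $(\delta,\beta)$. Here $\delta$ is a $\mathbb C$-linear derivation of $\mathcal K$, the map $\beta:\mathcal A\to\mathcal K$ is $\mathbb C$-linear and vanishes on constants, and

$$
\delta(e^w)=e^w\big(\delta w+\beta(w)\big)\qquad\text{for all }w\in\mathcal A. \tag{3}
$$

No continuity is required. Deformations form a vector space over $\mathcal K$, which contains the pairs $(\partial/\partial x_a,0)$.

**Lemma 4 (after Ax [13]).** *Every $\mathbb C$-linear map $\beta:\mathcal A\to\mathcal K$ that vanishes on constants belongs to a deformation with $\delta x_a=0$ for all $a$.*

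*Proof.* Let $\Omega$ be the space of Kähler differentials of $\mathcal K$ over $\mathbb C$. Derivations of $\mathcal K$ over $\mathbb C$ correspond to $\mathcal K$-linear functionals on $\Omega$. We use the following fact [21, Proposition 4]. If $c_1,\dots,c_k\in\mathbb C$ are linearly independent over $\mathbb Q$, and

$$\sum_jc_j\,\frac{\mathrm dZ_j}{Z_j}+\mathrm dv=0\quad\text{in }\Omega$$

with $Z_j\in\mathcal K^\times$ and $v\in\mathcal K$, then every $Z_j$ is algebraic over $\mathbb C$, and hence constant.

Put $\eta(w)=e^{-w}\mathrm d(e^w)-\mathrm dw$. This map is $\mathbb Q$-linear and vanishes on constants. We claim that the $\eta(w_i)$ are independent over $\mathcal K$ whenever the $w_i$ are independent over $\mathbb Q$ modulo constants.

Otherwise take a shortest relation $\sum_ig_i\eta(w_i)=0$, with $g_1=1$. Each partial derivative $\partial$ acts on $\Omega$ by the Lie derivative $g\,\mathrm dh\mapsto(\partial g)\,\mathrm dh+g\,\mathrm d(\partial h)$. It sends $\eta(w)$ to $\mathrm d(e^{-w}\partial e^w)-\mathrm d(\partial w)=0$. Applying it gives the shorter relation $\sum_i(\partial g_i)\eta(w_i)=0$. Hence all $g_i$ are constants.

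Write $g_i=\sum_jn_{ij}c_j$ with integers $n_{ij}$ and with $c_j$ independent over $\mathbb Q$. By the quoted fact, each $Z_j=\exp(\sum_in_{ij}w_i)$ is constant. This contradicts the independence of the $w_i$ and proves the claim.

As functionals on $\Omega$, the partial derivatives vanish on every $\eta(w)$ and are dual to the $\mathrm dx_a$. So the $\mathrm dx_a$, together with the $\eta(w)$ for $w$ in a $\mathbb Q$-basis of $\mathcal A/\mathbb C$, are independent. Choose a functional that sends $\mathrm dx_a$ to $0$ and each of these $\eta(w)$ to $\beta(w)$. Its derivation satisfies Eq. (3) for all $w$, by $\mathbb Q$-linearity. ∎

We need the effect of a deformation on each of the two networks.

(i) *The SNN.* Put $\Delta_j=\delta t_j+\beta(t_j)$. For an exponential polynomial $\Psi=\sum_kp_ke^{\ell_k}$, Eq. (3) and the $\mathbb C$-linearity of $\beta$ give

$$
\delta\big(\Psi(t)\big)=\sum_j\partial_j\Psi(t)\,\Delta_j-\sum_{j,k}\partial_jp_k(t)\,e^{\ell_k(t)}\beta(t_j). \tag{4}
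$$

Call the last sum the *defect* of $\Psi$. It vanishes if all $p_k$ are constant, or if all $\beta(t_j)$ vanish. Since $\Psi_v(t)=0$ and $\partial_v\Psi_v\ne0$, induction on $v$ gives the following rule.

**Propagation.** *If $\Delta_a=0$ for every input spike and every $\Psi_v$ has zero defect, then $\Delta_v=0$ for every spike.*

(ii) *The transformer.* Suppose $\delta x_a=0$ for all $a$. Let $y(x;\theta)$ be built from $x$ and the $e^{u_q+\theta_q}$ by field operations and square roots of positive quantities. Then, at $\theta=0$,

$$
\delta y=\sum_q\beta(u_q)\,\partial_{\theta_q}y. \tag{5}
$$

This follows by induction along the computation. Both sides vanish on inputs and constants, and they obey the same rules for sums, products, quotients and roots. At an exponential, both acquire the extra term $e^{u_q}\beta(u_q)$. Eq. (5) applies to the exponents, to $f$ and, by the chain rule, to the entries of $\nabla f$.

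### 4.6 Lower bounds on spikes

Fix weights as in Lemma 2 and a map from Lemma 3. By analyticity, (G1)–(G3) hold on its ball $U$. In particular, the matrices in (G3) are independent over $\mathcal K$. Let $\mathcal T\subset\mathcal A$ be the complex span of $1,t_1,\dots,t_{D+S}$.

**Proof of Theorem 1(b).** We first note a property of standard codes. If $x_a$ is affine in $e^{\omega t_a}$, then $\delta x_a=0$ implies $\Delta_a=0$. If $x_a$ is affine in $t_a$, the same is true provided that $\beta(t_a)=0$.

*Step 1: every exponent lies in $\mathcal T$.* Suppose some exponent does not. Choose a linear map $\beta:\mathcal A\to\mathbb C$ that vanishes on $\mathcal T$ but not on that exponent, and take $\delta$ from Lemma 4. All defects vanish, so propagation gives $\Delta_v=0$ for all $v$. Applying Eq. (4) to the readouts gives $\delta f=0$. Eq. (5) then gives

$$\sum_q\beta(u_q)\,\partial_{\theta_q}f=0,$$

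which contradicts (G2). Taking real parts shows that each exponent is a real affine combination of the spike times. This proves the second assertion of (b).

*Step 2: counting resonant spikes.* Suppose there are fewer than $r$. Let $\mathcal T'$ be the span of $\mathcal T$ and the coordinates $x_a$. Consider the $\mathbb C$-linear maps $\beta:\mathcal T'\to\mathcal K$ that vanish on affine functions of $x$. They form a finite-dimensional vector space over $\mathcal K$. By (G1), those that also vanish on all exponents form a subspace of codimension $r$.

Requiring zero defect imposes one $\mathcal K$-linear condition for each resonant spike and none for the other spikes. Hence some $\beta$ gives every $\Psi_v$ zero defect but does not vanish on all exponents. Extend it to $\mathcal A$, and take $\delta$ from Lemma 4.

An input time in the linear code is affine in $x$, so $\beta$ vanishes on it. Thus $\Delta_a=0$ for all inputs, and propagation gives $\Delta_v=0$ for all $v$. By Step 1,

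$$\delta u_q+\beta(u_q)=0\qquad\text{for every }q.$$

Take the first $q$ with $\beta(u_q)\ne0$. The exponent $u_q$ depends only on $\theta_1,\dots,\theta_{q-1}$, so Eq. (5) gives $\delta u_q=0$. This is a contradiction. ∎

**Proof of Theorem 1(a).** Regard the readouts as functions of the input times, and let $Y_{ba}$ be the total derivative of $R_b$ with respect to $t_a$. Implicit differentiation of the equations $\Psi_v=0$ shows that $Y_{ba}$ is a quotient of exponential polynomials in $t$. The chain rule gives

$$
(\nabla f)_{ba}=\chi_b'(R_b)\,Y_{ba}\,/\,\varphi_a'(t_a). \tag{6}
$$

Let $\mathcal W$ be the span of $\mathcal T$ and the feedforward exponents. Choose a maximal set of attention exponents that is independent modulo $\mathcal W$, and let $p$ be its size. By (G1),

$$p\ge LHP-(D+S).$$

Lemma 4 gives $p$ deformations whose maps $\beta$ vanish on $\mathcal W$ and are dual to the chosen exponents. Each input time $t_a$ depends only on $x_a$ and has nonzero derivative. We can therefore add multiples of the pairs $(\partial/\partial x_a,0)$ to arrange $\delta t_a=0$ for all inputs. This may change $\delta x_a$. By propagation and Eq. (4), the resulting derivations vanish on all exponential polynomials in $t$, and hence on all $Y_{ba}$.

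Suppose $p>3D$. Then some nontrivial $\mathcal K$-linear combination of these deformations also has $\delta=0$ on the $3D$ functions $x_a$, $\varphi_a'(t_a)$ and $\chi_b'(R_b)$. Its map $\beta$ vanishes on the feedforward exponents but not on all attention exponents. Eqs. (5) and (6) give

$$\sum_q\beta(u_q)\,\partial_{\theta_q}\nabla f=\delta(\nabla f)=0,$$

which contradicts (G3). Thus $p\le3D$, and $S\ge LHP-4D$. ∎

**Proof of the Corollary.** Work on a ball on which the circuit computes $f$, and set $t_a=x_a$ for $a\le D$. Introduce one further variable $t_v$ for each exponential gate, equal to its argument. Introduce one for each logarithm gate, equal to its value.

Every wire carries a quotient of exponential polynomials in these variables. Each new variable satisfies $Qt_v=Q'$ or $Qe^{t_v}=Q'$, where $Q\ne0$ and $Q'$ are exponential polynomials in earlier variables. Step 1 of the proof of Theorem 1(b) applies, because a derivation that vanishes on two functions also vanishes on their quotient. Thus all exponents lie in the span of $1$, the $x_a$ and the new variables. By (G1), there are at least $r$ new variables. ∎

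### 4.7 Lower bounds on synaptic events: proof of Theorem 3

Work on any ball. For each attention exponent $u_q$, (G1) provides a map $\beta_q$ that equals $1$ on $u_q$ and vanishes on constants and on all other exponents. Lemma 4 and Eq. (5) give derivations with

$$\delta_q(\nabla f)=\partial_{\theta_q}\nabla f.$$

By (G3), there are $LHP$ entries $g_1,g_2,\dots$ of $\nabla f$ for which the matrix $(\delta_qg_j)$ is nonsingular. Their differentials are linearly independent. In characteristic zero this implies that the $g_j$ are algebraically independent over $\mathbb C$.

A nonzero polynomial in the $g_j$ with rational coefficients is therefore a nonzero analytic function on $\mathbb R^D$, and it vanishes only on a null set. There are countably many such polynomials. Hence, for almost every $x$, the real entries of $\nabla f(x)$ generate a field of transcendence degree at least $LHP$ over $\mathbb Q$.

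Fix such an $x$ and a network as in the theorem. By the chain rule, each entry of $\nabla f(x)$ is a polynomial with integer coefficients in the partial derivatives of the individual steps of the run. There must therefore be at least $LHP$ of these partial derivatives. Encoding and decoding contribute $2D$ of them.

In case (a), each arrival contributes at most one, namely the derivative of the receiving neuron's firing time with respect to that arrival time. This gives $E+2D\ge LHP$.

In case (b), an arrival maps $k+2$ numbers to $k$ numbers. These are the previous state and two times, mapped to the new state. A spike maps the previous state and time to the new state and time, so it maps $k+1$ numbers to $k+1$ numbers. Each step thus contributes at most $(k+1)^2$ partial derivatives, and $(k+1)^2(E+S)+2D\ge LHP$. ∎
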